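# How Far Ahead Can Evidence Guide a Policy Path?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the policy horizon limits the data-driven choice of an interest-rate path in a structural VAR. We work in the contemporaneous regime of Kitagawa and Martinalli (2026) and let the horizon $h$ grow with the sample size $T$. With discount factor $\beta$, every root $\mu$ of the economy under a rate peg with $\beta|\mu|^2>1$ creates thresholds at the multiples of $\log T/\log(\beta|\mu|^2)$. For a change of target from steady state, we derive the exact local minimax regret, which is a step function of $h/\log T$. Each threshold multiplies the attainable welfare gain by $|\beta\mu-1|^2/(\beta|\mu-1|^2)$. The Bayes rule attains this bound while the regret of the plug-in rule diverges. The Bayes path is nevertheless inconsistent, and with a single root $\mu>1/\beta$ its first move changes sign at every threshold. For arbitrary initial conditions and a single such root, every consistent rule is generically inefficient from the first threshold on. In a fixed sample, the dependence of the Bayes path on the policy target vanishes exponentially in $h$. Under period-by-period re-optimization the ranking reverses: plug-in regret tends to zero and Bayes regret does not.

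## 1 Introduction

A central bank that plans a path for its policy rate must decide how far the plan extends. Kitagawa and Martinalli (2026), henceforth KM, treat the choice of such a path as a statistical decision problem in a structural VAR (SVAR). They derive oracle, plug-in, Bayes and robust rules for a given horizon $h$. With discounting, the choice of $h$ looks innocuous, since the oracle path settles down as $h$ grows. This paper asks whether the same is true of a path chosen from $T$ observations.

The answer depends on how the economy behaves under a peg. Enforcing a rate path switches off the historical feedback rule, and the remaining dynamics can be unstable even though the VAR is stationary. This is the cumulative process of Friedman (1968) and Howitt (1992). A root $\mu$ of those dynamics multiplies squared estimation errors of order $1/T$ by $(\beta|\mu|^2)^h$, which points to the critical horizon
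$$h^*=\frac{\log T}{\log(\beta|\mu|^2)}.$$
Our contribution is to solve the decision problem beyond this horizon.

The main result concerns a change of target in an economy that starts from steady state. Past $h^*$ the regret of the plug-in rule diverges, but the best attainable regret stays finite. It rises in steps at $h^*,2h^*,3h^*,\dots$, and we give every step in closed form. The Bayes rule attains the bound. Its limit is the oracle path passed through an explicit filter that depends only on $\beta$ and the explosive roots. With $\beta=0.99$ and a single root $\mu=1.1$, each step removes a fifth of the remaining welfare gain and multiplies today's rate move by $-0.82$. All of this occurs in a correctly specified, strongly identified model with a consistent posterior.

Three further results complete the picture. For an arbitrary initial state, consistency and first-order efficiency become incompatible at $h^*$. In a fixed sample, the Bayes path stops responding to the target as $h$ grows, and under set identification the minimax-regret path collapses to the baseline forecast. Finally, a policymaker who re-optimizes every period should prefer the plug-in rule, although the Bayes rule is better under commitment.

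The paper relates to three strands of literature. The first is statistical decision theory for policy choice, going back to Brainard (1967). At a fixed horizon, KM argue that shrinkage improves on the plug-in rule to first order, with strict gains where the oracle equals a chosen reference path. Montiel Olea, Plagborg-Møller and Wolf (2026) study a problem of fixed dimension whose macroeconomic actions are policy shocks. They show that the plug-in rule can have infinite risk and that doing nothing is globally minimax. In both papers the plug-in and Bayes actions approach the oracle as sampling noise vanishes. We locate the horizon at which this equivalence fails for rate paths, and our bounds are local to each parameter value.

The second strand is averaged optimal control. The closest result is that of Pesare, Palladino and Falcone (2021), who prove that the averaged open-loop linear-quadratic control converges to the true optimum as beliefs concentrate, for a fixed horizon. Hernández, Lazar and Zamorano (2024) give sufficient conditions for turnpike behavior under a fixed parameter distribution. We take the joint limit for unstable systems. Two of our tools are borrowed. Making an open-loop input robust by giving it repeated zeros at an uncertain pole is the input-shaping idea of Singer and Seering (1990). There the multiplicity is a design choice, whereas here the sample size determines it and it binds every rule with bounded regret. The factorization behind our closed forms is standard in work on tracking limitations (Chen, Qiu and Toker, 2000).

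The third strand concerns uncertainty about dynamics. Athans, Ku and Gershwin (1977) show that an infinite-horizon solution can fail to exist when coefficients are redrawn each period. Söderström (2002) shows that uncertain persistence can overturn Brainard's attenuation. Cogley and Sargent (2005) show that an improbable model can dominate Bayesian policy when it predicts instability. Our fixed-sample result rests on a related mechanism.

Section 2 sets up the problem and Section 3 characterizes the oracle. Section 4 contains the main results, Section 5 treats re-optimization, and Section 6 gives a numerical illustration. All proofs are in the Appendix.

## 2 Statistical policy choice at long horizons

### 2.1 The SVAR and the loss

Let $y_t=(i_t,x_t')'$ collect the policy rate and the other variables, with
$$y_t=\nu+\sum_{\ell=1}^p\Pi_\ell\,y_{t-\ell}+B\varepsilon_t .$$
The shocks are i.i.d. with mean zero and identity covariance. The first is the policy shock $v_t$, with impact vector $Be_1=(B_{iv},B_{xv}')'$. At date zero the policymaker observes the state $\chi_0=(y_0',\dots,y_{1-p}')'$ and chooses $\bar\imath_1,\dots,\bar\imath_h$. In the contemporaneous regime, $v_t$ is then set in each period so that $i_t=\bar\imath_t$. The loss is
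$$\mathbb E\sum_{t=1}^h\beta^t(y_t-y^*)'\Lambda(y_t-y^*),\qquad 0<\beta<1,\quad\Lambda\succeq0. \tag{1}$$
The weight on the rate may be zero, as in KM's base case.

**Assumption 1.** The parameter space $\Theta$ is a compact subset of a Euclidean space, and $(\nu,\Pi,Be_1)$ is continuously differentiable in $\theta$ on a neighborhood of $\Theta$. At every $\theta\in\Theta$, the VAR is stationary and $B_{iv}\ne0$.

### 2.2 Paths as power series

Put $w=\sqrt\beta$. We represent a path by its transform
$$a(z)=\sum_{t\ge1}w^t\,\bar\imath_t\,z^{t-1}.$$
Let $\mathcal H$ be the Hilbert space of power series with real, square-summable coefficients, scalar or vector valued. Its norm $\|\cdot\|$ is the discounted norm of the path. Let $P_h$ retain the first $h$ coefficients. The action space is $\mathcal P_h$, the scalar polynomials of degree below $h$.

Let $b_\theta$ be the transform of the baseline VAR forecast $\mathbb E_0i_t$, and $c_\theta$ that of $\Lambda^{1/2}(y^*-\mathbb E_0y_t)$. Define
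$$\Psi_\theta(z)=\Big(I-\sum_\ell\Pi_\ell(wz)^\ell\Big)^{-1},\qquad m_\theta=\Psi_\theta Be_1,\qquad d_\theta=\Lambda^{1/2}m_\theta/m^i_\theta ,$$
where $m_\theta^i$ is the first entry of $m_\theta$. Policy shocks whose mean has transform $v$ move the mean of $y$ by $m_\theta v$. Enforcing $a$ therefore requires $v=(a-b_\theta)/m^i_\theta$, and (1) equals
$$L_h(a,\theta)=\big\|P_h[d_\theta(a-b_\theta)-c_\theta]\big\|^2 \tag{2}$$
plus a variance term. Multiplication by $d_\theta$ is KM's Toeplitz multiplier with the weights absorbed. The variance term can grow exponentially in $h$, but no path affects it, so we drop it. Since (2) depends only on $P_ha$, we may evaluate it at any $a\in\mathcal H$.

The oracle $a_h(\theta)$ minimizes (2) over $\mathcal P_h$, with value $L_h^*(\theta)$. Regret is $Re_h=L_h-L_h^*$. Given an estimator $\hat\theta$ and a posterior $\pi_T$, the plug-in rule is $\hat a^{P}=a_h(\hat\theta)$, and the Bayes rule $\hat a^B$ minimizes $\int L_h\,d\pi_T$.

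Each of these paths is affine in $y^*$. Its *target component* is the path at $y^*$ minus the path at target zero. The target component $\hat g^B$ of the Bayes path minimizes
$$\bar L(g)=\int\|P_h(d_\theta g-\bar c)\|^2d\pi_T(\theta),\qquad \bar c(z)=\frac{w\Lambda^{1/2}y^*}{1-wz}. \tag{3}$$
In the *steady-state problem*, $\nu=0$ is known and $\chi_0=0$. Then $b_\theta=0$ and $c_\theta=\bar c$, so the target component is the whole path.

### 2.3 Peg roots and sampling assumptions

Let $F$ be the companion matrix of the VAR. Under enforcement the state follows
$$\chi_t=\mathbf A\chi_{t-1}+\mathbf B\bar\imath_t+\omega_t,\qquad \mathbf B=(1,B_{xv}'/B_{iv},0')',\qquad \mathbf A=F-\mathbf Be_1'F,$$
with $\omega_t$ i.i.d. We call the eigenvalues $\mu$ of $\mathbf A$ *peg roots*, and call a root *explosive* if $\beta|\mu|^2>1$. The matrix determinant lemma and $e_1'\mathbf B=1$ give
$$m^i_\theta(z)=B_{iv}\,\frac{\det(I-wz\mathbf A)}{\det(I-wzF)}.$$
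The explosive roots $\mu_1,\dots,\mu_J$ thus correspond to the zeros $z_j=1/(w\mu_j)$ of $m_\theta^i$ in the unit disk, and can be read off the response of the rate to its own shock. For example, suppose that a shock raises the rate on impact but has a negative $\beta$-discounted cumulative effect on it. Then $m^i_\theta$ changes sign on $(0,w)$, so there is a root $\mu>1/\beta$. We write $\lambda_j=1/|z_j|$, so that $\lambda_j^2=\beta|\mu_j|^2$.

**Definition 2.1 (Regular parameter).** An interior point $\theta$ of $\Theta$ is *regular* if:

- (R1) $\Lambda^{1/2}m_\theta(z)\ne0$ for $|z|\le1$;
- (R2) $m^i_\theta$ has no zero on the unit circle, and its zeros inside the circle are simple;
- (R3) the gradient $\nabla z_j$ with respect to $\theta$ is nonzero for every $j$.

Condition (R1) says that the weighted responses have no common zero in the disk. It always holds if $\Lambda\succ0$. Condition (R3) says that the roots are not known in advance. It holds whenever the entries of $\Pi_1$ are free coordinates that do not enter $Be_1$. Indeed, $\partial m^i/\partial[\Pi_1]_{rs}=wz\,\Psi_{1r}m_s$ is nonzero at $z_j$ for some $r,s$.

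Following KM's conditional risk, let $\mathbb P_{T,\theta}$ be the law of the sample given $\chi_0$. A *local alternative* is a sequence $\theta_0+u/\sqrt T$.

**Assumption 2.** The true value $\theta_0$ is regular, and there is a matrix $V\succ0$ such that:

1. $\sqrt T(\hat\theta-\theta_0)\Rightarrow N(0,V)$.
2. The laws of the sample under $\theta_0$ and under any local alternative are mutually contiguous.
3. The posterior density of $u=\sqrt T(\theta-\hat\theta)$ converges in probability, locally uniformly, to the $N(0,V)$ density. For some $C,\delta>0$, it is bounded by $Ce^{-\delta|u|^2}$ with probability tending to one.

These are the usual properties of a point-identified stationary Gaussian VAR with a continuous positive prior density on $\Theta$. The conventional log likelihood is $T$ times a smooth function of $\theta$ and the sample moments, with a unique nondegenerate maximum at the population moments. Part 3 follows from Taylor's theorem and compactness, and parts 1 and 2 from the central limit theorem. Conditioning on $\chi_0$ adds a geometrically decaying term to the sample, which moves the sample moments by $O_p(1/T)$.

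**Remark 2.1 (Delayed transmission).** In KM's point-identified application the targets do not respond on impact, so (R1) fails at $z=0$. If the delay is $D$ periods throughout $\Theta$, divide $d_\theta$ by $z^D$, delete the first $D$ coefficients of $c_\theta$, and replace $h$ by $h-D$. This only rescales $\bar c$. Sections 3 and 4 then apply with $z^{-D}\Lambda^{1/2}m_\theta$ in (R1).

## 3 Explosive roots and the oracle rule

Fix a regular $\theta_0$ and omit the subscript on objects evaluated there. Throughout, $C$ and $\delta$ denote positive constants that do not depend on $h$ or $T$ and may change between lines.

**Proposition 3.1 (Structure of the multiplier).** *There is a neighborhood $U$ of $\theta_0$ such that, for $\theta\in U$, $h\ge J$ and $g\in\mathcal P_h$,*
$$\|P_h(d_\theta g)\|^2\ \asymp\ \|g\|^2+\sum_{j=1}^J|z_j(\theta)|^{-2h}\,|g(z_j(\theta))|^2,$$
*where $\asymp$ means that the ratio of the two sides lies between $\delta$ and $C$.*

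A deviation $g$ from the baseline is thus affordable at long horizons only if $g(z_j)$ is nearly zero. In other words, its present value must vanish when discounted at each explosive root.

For nonnegative integers $k=(k_1,\dots,k_J)$ that agree at conjugate roots, define
$$\mathcal M_k=\{g\in\mathcal H:\ g^{(l)}(z_j)=0\text{ for }0\le l\le k_j,\ 1\le j\le J\}.$$

**Proposition 3.2 (Long-horizon oracle).** *Let $g^*$ minimize $\|dg-c\|^2$ over $\mathcal M_0$, with value $L^*$, and put $a^*=b+g^*$. As $h\to\infty$ and $\theta\to\theta_0$, at any relative rates, $\|a_h(\theta)-a^*\|\to0$ and $L_h^*(\theta)\to L^*$.*

In particular, the plug-in path is consistent however fast the horizon grows.

The spaces $\mathcal M_k$ with $k\ne0$ describe the effect of estimation error. By the Fejér–Riesz theorem there is a real rational function $f$, with no zero or pole in the closed unit disk, such that $|f|=|d|$ on the circle. Define
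$$S(z)=\prod_j\frac{z-z_j}{1-\bar z_jz},\qquad G_k(z)=\prod_j\Big(\frac{z-z_j}{1-\bar z_jz}\Big)^{k_j},\qquad \varrho_j=\frac{|\beta\mu_j-1|^2}{\beta|\mu_j-1|^2}.$$
The inequality $\varrho_j<1$ is equivalent to $\beta|\mu_j|^2>1$.

**Proposition 3.3 (Optimal paths with repeated zeros).** *Let $g_k$ minimize $\|dg-\bar c\|^2$ over $\mathcal M_k$, with value $V_k$. Put $\varsigma=w\,y^{*\prime}\Lambda^{1/2}(dS/f)(w)$ and $\Gamma=\varsigma^2/(1-\beta)$. Then*
$$g_0(z)=\frac{\varsigma\,S(z)}{(1-wz)f(z)},\qquad g_k=G_k(w)\,G_k\,g_0,\qquad \|\bar c\|^2-V_k=\Gamma\prod_j\varrho_j^{k_j}.$$
*Moreover, $\Gamma>0$ if and only if $y^{*\prime}\Lambda\,m(w)\ne0$.*

In the steady-state problem, $g_0$ is the limiting oracle path and $\Gamma$ is its gain over enforcing the baseline path.

## 4 Statistical decision theory at long horizons

### 4.1 The staircase of minimax regret

Let $h\to\infty$ with $h/\log T\to\alpha\in[0,\infty)$, and suppose that no $\alpha\log\lambda_j^2$ is a positive integer. The number of thresholds crossed by root $j$ is
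$$k_j=\big\lfloor\alpha\log(\beta|\mu_j|^2)\big\rfloor . \tag{4}$$

**Proposition 4.1 (Bayes path and minimax regret).** *Suppose that Assumptions 1 and 2 hold and that the horizon grows as above. Let $k$ be given by (4), and put*
$$\mathcal R_k=\Gamma\Big(1-\prod_j\varrho_j^{k_j}\Big).$$

*(i) (Limit of the Bayes path.) For every initial state, $\|\hat g^B-G_k(w)G_kg_0\|\to0$ in probability. The target components of the oracle and plug-in paths converge to $g_0$.*

*In the steady-state problem the following also hold.*

*(ii) (Attainment.) The regret of the Bayes rule converges in probability to $\mathcal R_k$, under $\theta_0$ and under every local alternative.*

*(iii) (Lower bound.) Any rule whose regret is bounded in probability under every local alternative has regret at least $\mathcal R_k-o_p(1)$ under $\theta_0$. For every $M>0$,*
$$\lim_{T\to\infty}\ \inf_{\hat a}\ \sup_{|\theta-\theta_0|\le M/\sqrt T}\mathbb E_{T,\theta}\,Re_h(\hat a,\theta)=\mathcal R_k .$$

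*(iv) (Plug-in.) If $\Gamma>0$ and $k\neq0$, the regret of the plug-in rule has exact order $\max_j\lambda_j^{2h}/T$ in probability, and therefore diverges.*

The share $\prod_j\varrho_j^{k_j}$ of the oracle's gain that the data can deliver does not depend on the weights, the target, the prior or $V$. Part (iii) also excludes superefficiency: a rule can beat the bound at $\theta_0$ only by having unbounded regret at values that the data cannot tell apart from $\theta_0$. By part (iv), beyond the first threshold the consistent plug-in path is worse than ignoring the new target.

The distortion reaches the first period. Evaluating part (i) at $z=0$ gives the following.

**Corollary 4.1 (Sign reversal).** *Suppose that there is a single explosive root $\mu$ and that $\Gamma>0$. For every initial state, the ratio of the Bayes to the oracle first-period response to the target converges in probability to*
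$$\Big(-\frac{\beta\mu-1}{\beta\mu(\mu-1)}\Big)^{k}.$$
*If $\mu>1/\beta$, the two responses have opposite signs whenever $k$ is odd.*

**Outline of the proof.** By Proposition 3.1, bounded loss requires $g$ to be of order $\lambda_j^{-h}$ at every plausible location of the zero $z_j$. These locations differ by amounts of order $T^{-1/2}$. The $l$-th derivative of $g$ at $z_j$ therefore carries a penalty of order $\lambda_j^{2h}T^{-l}$. This penalty diverges for $l\le k_j$ and vanishes for $l>k_j$. The limit problem is then the oracle problem restricted to $\mathcal M_k$, which Proposition 3.3 solves. Contiguity imposes the same restriction on every rule with bounded regret.

### 4.2 Suboptimality of consistent rules

From an arbitrary initial state the baseline forecast is also estimated, and in general no rule keeps regret bounded. We now compute its leading term when there is a single explosive root. Write $\lambda=\lambda_1$, and let $r$ be the residue of $d$ at $z_1$.

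By Proposition 3.1, a path avoids explosion at $\theta$ when $a(z_1(\theta))$ equals $\psi(\theta):=b_\theta(z_1(\theta))$. For $u\sim N(0,V)$, put $\xi=\nabla z_1'u$ and $\zeta=\nabla\psi'u$, and define
$$\sigma^2=\operatorname{Var}\xi,\qquad\kappa=\frac{\operatorname{Cov}(\xi,\zeta)}{\sigma^2},\qquad\sigma_\perp^2=\operatorname{Var}(\zeta-\kappa\xi),\qquad\Delta=\kappa-\frac{da^*}{dz}(z_1).$$
A path with slope $\kappa$ at $z_1$ makes the errors in $z_1$ and $\psi$ offset each other as far as possible, and $\Delta$ is the amount by which the oracle misses that slope. Finally, let
$$\gamma=\frac{|r|^2}{1-z_1^2},\qquad\tau_0=\frac{(1-z_1^2)^3f(z_1)^2}{\gamma\sigma^2},\qquad g_\perp(z)=\frac{(1-z_1^2)^2f(z_1)\,(z-z_1)}{(1-z_1z)^2f(z)}.$$
Write $\overline{Re}(a)=\int Re_h(a,\theta)\,d\pi_T$ for posterior expected regret. Call a rule *consistent* if $\|\hat a-a^*\|\to0$ in probability.

**Proposition 4.2 (Consistency versus efficiency).** *Suppose that Assumptions 1 and 2 hold, $J=1$, $h=O(\log T)$, and $\tau_T:=\lambda^{2h}/T\to\tau\in(0,\infty]$. For every initial state:*

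*(i) Every consistent rule satisfies*
$$\overline{Re}(\hat a)/\tau_T\ge\gamma(\sigma_\perp^2+\sigma^2\Delta^2)+o_p(1),$$
*with equality for the plug-in rule.*

*(ii) The Bayes rule satisfies*
$$\overline{Re}(\hat a^B)/\tau_T=\gamma\Big(\sigma_\perp^2+\frac{\sigma^2\Delta^2}{1+\tau/\tau_0}\Big)+o_p(1).$$

*(iii) If $\tau<\infty$, each coefficient of $\hat a^B$ converges in probability to the corresponding coefficient of $a^*+\frac{\tau}{\tau+\tau_0}\Delta\,g_\perp$.*

By Proposition 3.3, $\Delta$ is a nonconstant affine function of $y^*$. Outside one hyperplane of targets, every consistent rule is therefore first-order inefficient. This includes any shrinkage correction to the plug-in path that vanishes in norm. Since $g_\perp(0)\ne0$, the correction in part (iii) changes today's rate.

In the steady-state problem $\sigma_\perp=\kappa=0$. For finite $\tau$, part (ii) then reduces to $\overline{Re}(\hat a^B)\to\mathcal R_1\tau/(\tau+\tau_0)$, which is the shape of the first step of the staircase.

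### 4.3 Fixed samples and set identification

The next result holds the evidence fixed. It does not use Assumption 2, and the true economy need not have an explosive root.

**Proposition 4.3 (Vanishing influence of the target).**

*(i) Under Assumption 1, fix a posterior whose density is bounded away from zero near some regular point with an explosive root. For all $h$ and $y^*$,*
$$\|\hat g^B\|\le Ce^{-\delta h}|y^*| .$$

*(ii) Fix a stationary reduced form with Cholesky factor $\Sigma_l$, and write $Be_1=\Sigma_lq_1$. Let $\mathcal I$ be a set of unit vectors $q_1$ with $B_{iv}\ne0$. Suppose that $\mathcal I$ contains a neighborhood, in the sphere, of a point that satisfies (R1) and (R2) and has an explosive root. For any fixed initial state and target, every path that minimizes $\sup_{q_1\in\mathcal I}Re_h$ satisfies*
$$|\bar\imath_t-\mathbb E_0i_t|\le C^te^{-\delta h},\qquad 1\le t\le h.$$

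Part (i) covers a Normal–inverse-Wishart prior restricted to any $\Theta$ that satisfies Assumption 1 and contains such a point. Two policymakers with the same evidence and different inflation targets then choose nearly the same path. Part (ii) applies even when the reduced form is known exactly.

## 5 From commitment to re-optimization

KM show that the oracle path is the expected path of an oracle who re-optimizes every period, and that this re-optimizing strategy is dynamically optimal. They also study a Bayesian re-optimizer, who implements the first entry of the current Bayes path. In control theory this is called open-loop feedback control (Bertsekas, 1995).

Define the *sequential regret* of a strategy as its expected loss (1) under $\theta_0$, given the historical sample, minus that of the re-optimizing oracle. No variance term is dropped here. The *plug-in re-optimizer* implements the first entry of the oracle path at $\hat\theta$, computed from the current state over the remaining horizon. It keeps $\hat\theta$ fixed.

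**Proposition 5.1 (Reversal of the ranking).** *Consider the steady-state problem of Proposition 4.1 with $\Gamma>0$ and $k\ne0$. The sequential regret of the plug-in re-optimizer converges to zero in probability. That of the Bayesian re-optimizer is at least*
$$(1-\beta)\,\Gamma\,\big(1-G_k(w)G_k(0)\big)^2-o_p(1),$$
*however it updates its beliefs after date zero. The constant is strictly positive.*

The first claim is a familiar property of certainty-equivalent feedback (Mania, Tu and Recht, 2019). The second arises because the Bayes path insures against an explosion that later feedback would have prevented. The re-optimizer pays for this insurance even as parameter uncertainty vanishes.

## 6 Numerical illustration

Let $x_t=\mu x_{t-1}-i_t+\eta_t$, with historical rule $i_t=\vartheta x_{t-1}+v_t$ and $|\mu-\vartheta|<1$. Only $x_t$ enters the loss. The oracle moves the mean of $x_t$ to its new target $x^*$ at once. Between the first two thresholds, the limiting Bayes plan must also satisfy $\sum_t\mu^{-t}\mathbb Ex_t=0$, which gives
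$$\mathbb Ex_t=x^*\Big(1-\frac{\beta\mu^2-1}{\mu-1}(\beta\mu)^{-t}\Big).$$
If $x_t$ is inflation and $\mu>1/\beta$, a planned disinflation begins with a period of higher inflation. For $\beta=0.99$ and $\mu=1.1$, Proposition 4.1 yields the following limits.

| $h/h^*$ | Share of oracle gain attained | First Bayes move relative to oracle | Plug-in regret |
|---|---|---|---|
| $(0,1)$ | 1.00 | $1.00$ | vanishes |
| $(1,2)$ | 0.80 | $-0.82$ | diverges |
| $(2,3)$ | 0.64 | $0.67$ | diverges |
| $(3,4)$ | 0.51 | $-0.55$ | diverges |

At KM's sample size of $T=144$, $h^*$ is 27.5 quarters. Proposition 4.2 refines this figure by accounting for precision. In this example the midpoint $\tau_T=\tau_0$ of the first step solves $\lambda^h\operatorname{se}(\hat z_1)=1-z_1^2$. A standard error of 0.05 for $\hat\mu$ places it at about 15 quarters. These numbers evaluate asymptotic formulas at assumed parameter values and are not estimates for U.S. data.

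## 7 Conclusion

When the economy is unstable under a peg, the horizon over which the data support an oracle-like rate path grows only logarithmically with the sample. Doubling that horizon requires squaring the sample size. Beyond it, the optimal response to a change of target is a filtered version of the oracle response, and its first move can have the opposite sign. Applied work on policy paths could usefully report the posterior distribution of the peg roots, and state whether the path is a commitment or the first step of a re-optimizing strategy.

The results take the SVAR counterfactuals as valid at the horizons considered, so they are separate from the Lucas-critique concerns that KM discuss. They do not cover forward guidance. For arbitrary initial states we obtain the limit of the target component at every step, but the limit of the full Bayes path only across the first threshold and with a single explosive root.

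## Appendix A. Proofs and additional lemmas

**Conventions.** On any disk $|z|\le\rho<1$, each derivative of $g\in\mathcal H$ is bounded by a constant times $\|g\|$. A bounded sequence in $\mathcal H$ has a weakly convergent subsequence, which converges coefficientwise and locally uniformly in the unit disk.

Under Assumption 1, $m_\theta$, $b_\theta$ and $c_\theta$ are rational, have no pole in $|z|<1/w$, and are continuously differentiable in $\theta$. Also, $m_\theta^i$ is bounded away from zero on a small disk around the origin, uniformly on $\Theta$. Cauchy's estimate then gives
$$\sup_{\theta\in\Theta}\|P_h(d_\theta g)\|\le C^h\|P_hg\|. \tag{A.1}$$

We also use a lower semicontinuity property. Suppose that $h\to\infty$, that $g_T\to g\in\mathcal M_0$ weakly, and that probability measures $\pi_T$ on $\Theta$ converge weakly to the point mass at $\theta_0$. Then
$$\liminf\int\|P_h(d_\theta g_T-c_\theta)\|^2d\pi_T\ \ge\ \|dg-c\|^2. \tag{A.2}$$
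To see this, replace $P_h$ by $P_N$ for fixed $N$, pass to the limit in the finitely many coefficients involved, and let $N\to\infty$. The same holds with $\bar c$ in place of $c_\theta$ and $c$.

### A.1 Proofs for Section 3

**Proof of Proposition 3.1.** By Rouché's theorem and the implicit function theorem, for $\theta$ near $\theta_0$ the zeros of $m^i_\theta$ in the closed disk are $J$ simple interior zeros $z_j(\theta)$, continuously differentiable in $\theta$. The residues $r_j(\theta)$ of $d_\theta$ are continuous, and are nonzero by (R1).

*Decomposition.* For $g\in\mathcal H$, define $\mathcal T_\theta g$ by
$$d_\theta g=\mathcal T_\theta g+\sum_j\frac{r_j(\theta)\,g(z_j(\theta))}{z-z_j(\theta)}. \tag{A.3}$$
The poles cancel, so $\mathcal T_\theta g\in\mathcal H$. On the unit circle the sum has only negative Fourier frequencies. Hence $\mathcal T_\theta g$ is the nonnegative-frequency part of $d_\theta g$, and
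$$\|\mathcal T_\theta\|\le\sup_{|z|=1}|d_\theta|,\qquad\|\mathcal T_\theta-\mathcal T_{\tilde\theta}\|\le\sup_{|z|=1}|d_\theta-d_{\tilde\theta}|.$$
Thus $\mathcal T_\theta$ is bounded and norm-continuous near $\theta_0$.

*The explosive part.* Put $x_j=z_j(\theta)^{-h}g(z_j(\theta))$. The coefficient of $z^{h-1-s}$ in the sum in (A.3) is $-\sum_jr_j(\theta)x_jz_j(\theta)^s$. The squared norm of its first $h$ coefficients is therefore
$$\sum_{s=0}^{h-1}\Big|\sum_jr_j(\theta)x_jz_j(\theta)^s\Big|^2\asymp\sum_j|x_j|^2. \tag{A.4}$$
The upper bound follows by summing a geometric series. The lower bound follows from the first $J$ terms, because the Vandermonde matrix of the distinct $z_j(\theta)$ is invertible. Together, (A.3) and (A.4) give the upper bound in the proposition.

*Lower bound.* Write $\Lambda^{1/2}m$ over a common denominator that has no zero in the closed disk. By (R1), the greatest common divisor of the numerators has no zero there either. Bézout's identity yields a rational row vector $\ell$, with no pole in the closed disk, such that $\ell\Lambda^{1/2}m=1$. For $\theta$ near $\theta_0$,
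$$\ell_\theta=m^i_\theta\,\ell/(\ell\Lambda^{1/2}m_\theta)$$
is analytic and uniformly bounded on the disk, and $\ell_\theta d_\theta=1$. For $g\in\mathcal P_h$ we then have $g=P_h[\ell_\theta P_h(d_\theta g)]$, so $\|g\|\le C\|P_h(d_\theta g)\|$. This last bound holds for every $h\ge1$. By (A.3), the square root of (A.4) is at most $\|P_h(d_\theta g)\|+C\|g\|$, which completes the proof. ∎

**Proof of Proposition 3.2.** On $\mathcal M_0$ we have $\|dg\|=\|fg\|\asymp\|g\|$, so $g^*$ exists and is unique. Take $\theta_T\to\theta_0$ and $h\to\infty$, and put $g_T=a_h(\theta_T)-P_hb_{\theta_T}$.

The baseline path gives $L_h^*(\theta)\le\|c_\theta\|^2$. By Proposition 3.1, $g_T$ is bounded and $g_T(z_j(\theta_T))\to0$. Its weak limit points lie in $\mathcal M_0$, so (A.2) gives $\liminf L_h^*(\theta_T)\ge L^*$.

Now let
$$\tilde g_T=g^*\prod_j\frac{z-z_j(\theta_T)}{z-z_j}.$$
Then $\tilde g_T\to g^*$ in norm. By (A.3), $d_{\theta_T}\tilde g_T=\mathcal T_{\theta_T}\tilde g_T\to dg^*$. Hence $L_h(b_{\theta_T}+\tilde g_T,\theta_T)\to L^*$, and so $L^*_h(\theta_T)\to L^*$. The excess of a least-squares criterion over its minimum is the squared norm of the difference in fitted values. Therefore
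$$\delta\|P_h\tilde g_T-g_T\|^2\le L_h(b_{\theta_T}+\tilde g_T,\theta_T)-L^*_h(\theta_T)\to0.\qquad∎$$

**Proof of Proposition 3.3.** The elements of $\mathcal M_k$ are exactly the functions $g=SG_k\varphi/f$ with $\varphi\in\mathcal H$. The vector function $dS/f$ is analytic on the closed disk. It has unit length on the circle, and $|G_k|=1$ there. Hence $\|dg\|=\|\varphi\|$.

The inner product of a series with $1/(1-wz)$ is its value at $w$. Thus $\langle dg,\bar c\rangle=\varsigma G_k(w)\varphi(w)$, and
$$\|dg-\bar c\|^2=\|\bar c\|^2+\Big\|\varphi-\frac{\varsigma G_k(w)}{1-wz}\Big\|^2-\frac{\varsigma^2G_k(w)^2}{1-\beta}.$$
This gives $g_k$ and $V_k=\|\bar c\|^2-\Gamma G_k(w)^2$. Substituting $z_j=1/(w\mu_j)$ shows that $|w-z_j|^2/|1-\bar z_jw|^2=\varrho_j$. Finally, $S/(m^if)$ extends to a zero-free analytic function on the disk, so $\varsigma$ is a nonzero multiple of $y^{*\prime}\Lambda m(w)$. ∎

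### A.2 Lemmas and proofs for Section 4.1

Let $h$ and $k$ be as in Proposition 4.1, and let $\theta_T\to\theta_0$. Write $z_{jT}=z_j(\theta_T)$ and $\theta_T(u)=\theta_T+u/\sqrt T$, and define
$$\|g\|_T^2=\|g\|^2+\sum_j\sum_{l=0}^{k_j}|z_{jT}|^{-2h}\,T^{-l}\,|g^{(l)}(z_{jT})|^2 .$$

**Lemma A.1 (Local equivalence of norms).** *Let $\mathsf m$ be a nonzero finite measure with bounded support, on which each $\nabla z_j'u$ takes at least $k_j+1$ values. For all large $T$ and all $g\in\mathcal P_h$:*

*(a) $\int\|P_h(d_{\theta_T(u)}g)\|^2\,d\mathsf m(u)\ge\delta\|g\|_T^2$.*

*(b) For each fixed $M$, $\sup_{|u|\le M}\|P_h(d_{\theta_T(u)}g)\|^2\le C_M\|g\|_T^2$.*

*Moreover, (c) if $\|g_T\|_T$ is bounded, then every weak limit point of $g_T$ lies in $\mathcal M_k$.*

**Proof.** We have $|z_{jT}|^{-2h}T^{-l}=T^{\alpha\log\lambda_j^2-l+o(1)}$. This tends to infinity for $1\le l\le k_j$ and to zero for $l=k_j+1$. For $l=0$ it tends to infinity because $h\to\infty$. Part (c) follows.

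Uniformly on bounded sets of $u$,
$$\xi_{jT}(u):=\sqrt T\,[z_j(\theta_T(u))-z_{jT}]\to\nabla z_j'u,\qquad |z_j(\theta_T(u))/z_{jT}|^{h}\to1,$$
where the second limit uses $h/\sqrt T\to0$. By Taylor's theorem,
$$|z_{jT}|^{-h}g\big(z_j(\theta_T(u))\big)=\sum_{l=0}^{k_j}\frac{|z_{jT}|^{-h}T^{-l/2}g^{(l)}(z_{jT})}{l!}\,\xi_{jT}(u)^l+o(1)\|g\|,$$
uniformly in $g$. Together with Proposition 3.1, this proves (b).

The Gram matrix of $1,\xi_{jT},\dots,\xi_{jT}^{k_j}$ in $L^2(\mathsf m)$ converges. Its limit is positive definite, since a nonzero polynomial of degree at most $k_j$ cannot vanish at $k_j+1$ points. The squared $L^2(\mathsf m)$ norm of the sum above is thus at least $\delta$ times the sum of the squared moduli of its coefficients. Insert this in the lower bound of Proposition 3.1. The term $\|g\|^2$ absorbs the remainder, which proves (a). ∎

**Reduction to fixed sequences.** By Assumption 2, every subsequence has a further subsequence along which, almost surely, $T^{1/4}(\hat\theta-\theta_0)\to0$, the posterior densities converge locally uniformly, and the Gaussian bound eventually holds. To prove a limit in probability it suffices to argue along such a sequence. All posterior moments of $u=\sqrt T(\theta-\hat\theta)$ then converge.

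Let $\mathcal N_T=\{\theta:|u|\le\log T\}$. Its complement has posterior mass at most $Ce^{-\delta(\log T)^2}$. By (A.1) and $h=O(\log T)$, the complement contributes $o(1)$ to the posterior loss of any bounded sequence of paths.

**Proof of Proposition 4.1.** *(i)* Take $\theta_T=\hat\theta$. Since $\bar L(\hat g^B)\le\bar L(0)\le\|\bar c\|^2$, the integral $\int\|P_h(d_\theta\hat g^B)\|^2d\pi_T$ is bounded. The posterior of $u$ dominates a fixed multiple of Lebesgue measure on the unit ball. By (R3), Lemma A.1(a) applies to that measure, so $\|\hat g^B\|_T$ is bounded. Lemma A.1(c) and (A.2) give
$$\liminf\bar L(\hat g^B)\ge V_k .$$

For the matching upper bound, let
$$\tilde g_T=g_k\prod_j\Big(\frac{z-z_{jT}}{z-z_j}\Big)^{k_j+1},$$
which converges to $g_k$ in norm. Uniformly on $\mathcal N_T$,
$$|z_j(\theta)|^{-2h}|\tilde g_T(z_j(\theta))|^2\le T^{\alpha\log\lambda_j^2-k_j-1+o(1)}\to0.$$
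Equations (A.3) and (A.4) then give
$$\sup_{\theta\in\mathcal N_T}\Big|\,\|P_h(d_\theta\tilde g_T-\bar c)\|^2-V_k\Big|\to0, \tag{A.5}$$
so $\bar L(\tilde g_T)\to V_k$. By the least-squares identity and Lemma A.1(a),
$$\delta\|P_h\tilde g_T-\hat g^B\|_T^2\le\bar L(\tilde g_T)-\bar L(\hat g^B)\to0. \tag{A.6}$$
Thus $\hat g^B\to g_k$, and Proposition 3.3 gives its form. The claims for the oracle and the plug-in are Proposition 3.2 with $b_\theta=0$ and $c_\theta=\bar c$.

*(ii)* Combine (A.5), (A.6), Lemma A.1(b) and Proposition 3.2. For every $M$,
$$\sup_{|u|\le M}\big|Re_h(\hat a^B,\hat\theta+u/\sqrt T)-(V_k-V_0)\big|\to0$$
in probability under $\theta_0$, and $V_k-V_0=\mathcal R_k$. By contiguity, this convergence and the tightness of $\sqrt T(\hat\theta-\theta_0)$ also hold under local alternatives. The claim follows.

*(iii)* Fix $M>0$. By (R3), choose $u_0$ with $\nabla z_j'u_0\ne0$ for all $j$. Scale it so that the points $lu_0$, $0\le l\le\max_jk_j$, lie in the ball of radius $M$. Put $\theta_{T,l}=\theta_0+lu_0/\sqrt T$.

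Suppose that each $Re_h(\hat a,\theta_{T,l})$ is tight under $\theta_{T,l}$. By contiguity, all of these variables are tight under $\theta_0$. Oracle losses are at most $\|\bar c\|^2$. Lemma A.1(a), with $\theta_T=\theta_0$ and counting measure on the points $lu_0$, therefore gives $\|\hat a\|_T=O_p(1)$. For every constant $C$, Lemma A.1(c) and (A.2) imply
$$\liminf_T\ \inf\{L_h(g,\theta_0):g\in\mathcal P_h,\ \|g\|_T\le C\}\ge V_k.$$
Hence $Re_h(\hat a,\theta_0)\ge\mathcal R_k-o_p(1)$.

Along any subsequence with bounded maximal expected regret, Markov's inequality supplies the tightness just assumed. Since regret is nonnegative, the minimax lower bound follows. For the upper bound use the nonrandom path $P_hg_k$, to which (A.5) applies with $\theta_0$ in place of $\hat\theta$.

*(iv)* Write $\hat z_j=z_j(\hat\theta)$. Propositions 3.1 and 3.2 give $|\hat a^P(\hat z_j)|\le C|\hat z_j|^h$ and $\hat a^P\to g_0$. Hence
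$$\lambda_j^h\,\hat a^P(z_j)=O_p(1)+\lambda_j^h\,\big(g_0'(z_j)+o_p(1)\big)(z_j-\hat z_j).$$
If $\Gamma>0$, then $g_0'(z_j)\ne0$ by Proposition 3.3. By (R3), $\sqrt T(\hat z_j-z_j)$ has a Gaussian limit with no atom at zero. Proposition 3.1 at $\theta_0$ now gives the stated order. ∎

### A.3 Proof for Section 4.2

**Proof of Proposition 4.2.** We use the reduction to fixed sequences. Since $0\le L^*_h(\theta)\le C$, Proposition 3.2 gives $\int L_h^*d\pi_T\to L^*$.

*Step 1: expansion of the posterior loss.* Let $Z_\theta=P_h[d_\theta(a_T-b_\theta)-c_\theta]$ be the residual of a path $a_T$. By (A.3), on $\mathcal N_T$,
$$Z_\theta=P_h[\mathcal T_\theta(a_T-b_\theta)-c_\theta]+\sqrt{\tau_T}\,Y_\theta X_\theta, \tag{A.7}$$
where
$$Y_\theta=\sqrt T\,[a_T(z_1(\theta))-\psi(\theta)],\qquad X_\theta=\lambda^{-h}P_h\frac{r_1(\theta)}{z-z_1(\theta)}.$$
The coefficient of $z^{h-1-s}$ in $X_\theta$ is $-r_1(\theta)(\lambda z_1(\theta))^{-h}z_1(\theta)^s$. Because $h\sup_{\mathcal N_T}|\theta-\theta_0|\to0$, we have
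$$\sup_{\mathcal N_T}\|X_\theta-X_{\hat\theta}\|\to0,\qquad\|X_{\hat\theta}\|^2\to\gamma.$$

Suppose that $a_T$ is bounded and $a_T'(z_1)\to s$. Then, uniformly on $\mathcal N_T$,
$$Y_\theta-Y_{\hat\theta}=(s\nabla z_1-\nabla\psi)'u+o(1)|u|.$$
Also, (A.7) gives $\sqrt{\tau_T}|Y_{\hat\theta}|\le C(1+\|Z_{\hat\theta}\|)$. Since $\tau_T$ is bounded away from zero,
$$Z_\theta=Z_{\hat\theta}+\sqrt{\tau_T}\,[(s\nabla z_1-\nabla\psi)'u]\,X_{\hat\theta}+o(1)\big[\|Z_{\hat\theta}\|+\sqrt{\tau_T}(1+|u|)\big].$$
Square and integrate. The posterior mean of $u$ tends to zero, and $\operatorname{Var}(s\xi-\zeta)=\sigma_\perp^2+\sigma^2(s-\kappa)^2$. Therefore
$$\int L_h(a_T,\theta)\,d\pi_T=(1+o(1))L_h(a_T,\hat\theta)+\tau_T\big[\gamma\sigma_\perp^2+\gamma\sigma^2(s-\kappa)^2+o(1)\big]. \tag{A.8}$$

*Step 2: consistent rules.* For such a rule, $s-\kappa=-\Delta$. Moreover, $L_h(a_T,\hat\theta)\ge L_h^*(\hat\theta)\to L^*$, with equality for the plug-in. Thus (A.8) proves (i).

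*Step 3: an upper bound for the Bayes rule.* We have $g_\perp(z_1)=0$ and $g_\perp'(z_1)=1$. Also, $fg_\perp=(1-z_1^2)^2f(z_1)S/(1-z_1z)$. This gives $\|dg_\perp\|^2=\gamma\sigma^2\tau_0$. It also shows that $fg_\perp$ is orthogonal to $S^2\mathcal H$, so that $dg_\perp$ is orthogonal to $d\mathcal M_1$.

Every $a\in b+\mathcal M_0$ can be written as $a=a^*+xg_\perp+g$, with $x\in\mathbb R$ and $g\in\mathcal M_1$. Then $a'(z_1)-\kappa=x-\Delta$, and
$$\|d(a-b)-c\|^2=L^*+\gamma\sigma^2\tau_0x^2+\|dg\|^2. \tag{A.9}$$
Take $a_T=a+\psi(\hat\theta)-a(z_1(\hat\theta))$. Then $a_T\to a$ and $Y_{\hat\theta}=0$, so $L_h(a_T,\hat\theta)$ converges to (A.9). By (A.8),
$$\frac{\overline{Re}(a_T)}{\tau_T}\to\frac{\gamma\sigma^2\tau_0x^2+\|dg\|^2}{\tau}+\gamma\sigma_\perp^2+\gamma\sigma^2(x-\Delta)^2. \tag{A.10}$$
The minimum is attained at $g=0$ and $x=\Delta\tau/(\tau+\tau_0)$, read as $x=\Delta$ if $\tau=\infty$. Its value is the constant in (ii).

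*Step 4: the lower bound for $\tau<\infty$.* Now let $a_T=\hat a^B$. Its posterior loss is bounded by Step 3, so $a_T$ is bounded by Proposition 3.1. Pass to a subsequence with weak limit $a$. By (A.8), $L_h(a_T,\hat\theta)$ is bounded, so Proposition 3.1 gives $a\in b+\mathcal M_0$. By (A.2), (A.8) and (A.9), the lower limit of $\overline{Re}(a_T)/\tau_T$ is at least the right side of (A.10). For finite $\tau$ that expression has a unique minimizer. This proves (ii) and (iii).

*Step 5: the lower bound for $\tau=\infty$.* Again let $a_T=\hat a^B$. Step 3 and Proposition 3.1 give $\|a_T\|^2\le C\tau_T=T^{O(1)}$. By (A.7), uniformly on $\mathcal N_T$,
$$Z_\theta/\sqrt{\tau_T}=W_T+Y_\theta X_\theta+o(1),$$
where $W_T=P_h\mathcal T_{\hat\theta}a_T/\sqrt{\tau_T}$ is bounded and does not depend on $\theta$. Hence $\int_{\mathcal N_T}Y_\theta^2d\pi_T$ is bounded, and we may replace $X_\theta$ by $X_{\hat\theta}$. Projecting on $X_{\hat\theta}$ yields
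$$\frac1{\tau_T}\int L_h(a_T,\theta)\,d\pi_T\ge\gamma\inf_{y\in\mathbb R}\int_{\mathcal N_T}(Y_\theta-y)^2d\pi_T-o(1).$$

Put $\xi_T=\sqrt T[z_1(\theta)-z_1(\hat\theta)]$ and $\zeta_T=\sqrt T[\psi(\theta)-\psi(\hat\theta)]$. Choose a fixed integer $K$ with $\sqrt T\,\|a_T\|(\log T/\sqrt T)^{K+1}\to0$. By Taylor's theorem, $Y_\theta+\zeta_T$ equals a polynomial of degree at most $K$ in $\xi_T$, up to an error that is uniformly $o(1)$ on $\mathcal N_T$. The infimum above is therefore at least the least-squares error of predicting $\zeta_T$ by such polynomials, minus $o(1)$.

The joint moments of $(\xi_T,\zeta_T)$ on $\mathcal N_T$ converge to those of $(\xi,\zeta)$, and the limiting Gram matrix is nonsingular. The prediction error thus converges to its Gaussian counterpart, which is $\sigma_\perp^2$ because $\mathbb E[\zeta\mid\xi]=\kappa\xi$. This completes (ii). ∎

### A.4 Lemmas and proofs for Section 4.3

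**Lemma A.2 (Propagation of smallness).** *Let $U$ be a neighborhood of a regular point with an explosive root. If $g\in\mathcal P_h$ and $\int_U\|P_h(d_\theta g)\|^2d\theta\le1$, then*
$$\sup_{|z|\le1/2}|g(z)|\le Ce^{-\delta h}.$$
*Consequently, $\|P_Ng\|\le C2^Ne^{-\delta h}$ for every $N$.*

**Proof.** It suffices to consider large $h$. Shrink $U$ so that Proposition 3.1 applies and $|z_1(\theta)|\le\rho<1$ on $U$. Then
$$\|g\|\le C,\qquad\int_U|g(z_1(\theta))|^2d\theta\le C\rho^{2h}.$$
By (R3), the real or the imaginary part of $z_1(\theta)$ can serve as a local coordinate. The image of Lebesgue measure on $U$ under that coordinate dominates a multiple of Lebesgue measure on some interval.

Divide the interval into $2N$ equal pieces. In the preimage of every second piece, choose a parameter at which $|g(z_1(\theta))|^2$ does not exceed its average over that preimage. This produces points $s_1,\dots,s_N$ with
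$$|s_l|\le\rho,\qquad|s_l-s_{l'}|\ge\delta|l-l'|/N,\qquad|g(s_l)|\le C\sqrt N\rho^h .$$
On the unit disk, the $l$-th Lagrange basis polynomial for these points is bounded by
$$\frac{(2N/\delta)^{N-1}}{(l-1)!\,(N-l)!}\le C^N.$$
The polynomial $Q$ that interpolates $g$ at these points therefore satisfies $\sup_{|z|\le1}|Q|\le C^N\rho^h$. Take $N=\lfloor\epsilon h\rfloor$, with $\epsilon>0$ small enough that this bound decays exponentially.

The function $g-Q$ vanishes at every $s_l$. It is thus the product of $\prod_l(z-s_l)/(1-\bar s_lz)$ and a complex series of norm $\|g-Q\|\le C$. For $|z|\le1/2$, each factor in the product has modulus at most $(1+2\rho)/(2+\rho)<1$. So $g-Q$ is also exponentially small there. The last claim is Cauchy's estimate. ∎

**Proof of Proposition 4.3.** *(i)* By linearity, take $|y^*|=1$. The first-order condition for (3) gives
$$E_h:=\int\|P_h(d_\theta\hat g^B)\|^2d\pi_T=\int\langle P_h(d_\theta\hat g^B),\bar c\rangle\,d\pi_T,$$
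so $E_h\le\|\bar c\|^2$. Lemma A.2 then applies to a fixed multiple of $\hat g^B$. Split the inner product at coefficient $N\le h$. By (A.1) and the Cauchy–Schwarz inequality,
$$E_h\le C^N\|P_N\hat g^B\|\,\|\bar c\|+E_h^{1/2}\|\bar c-P_N\bar c\|\le C^Ne^{-\delta h}+Cw^N .$$
Taking $N=\lfloor\epsilon h\rfloor$ with $\epsilon$ small shows that $E_h$ decays exponentially. Proposition 3.1 gives $\|\hat g^B\|^2\le CE_h$.

*(ii)* Use a local chart of the sphere as the parameter. We have $m^i(z)=e_1'\Psi(z)\Sigma_lq_1$. At a zero $z_j$, the row $e_1'\Psi(z_j)\Sigma_l$ is nonzero and annihilates $q_1$. It therefore cannot annihilate the whole tangent space, and (R3) holds.

The series $b$ and $c$ do not depend on $q_1$. At every $q_1$, the baseline path has loss, and hence regret, at most $\|c\|^2$. A minimax-regret path $a$ thus has $L_h(a,q_1)\le2\|c\|^2$ on $\mathcal I$. Apply Lemma A.2 to a fixed multiple of $a-P_hb$, whose coefficient of $z^{t-1}$ is $w^t(\bar\imath_t-\mathbb E_0i_t)$. ∎

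### A.5 Proof for Section 5

We use certainty equivalence in the following form (Theil, 1957; KM, Section 6.1 and its appendix). For known parameters and a strictly convex one-shot loss, the re-optimizing oracle minimizes (1) over adapted strategies. As functions of the first action, the optimal sequential loss and the one-shot loss minimized over later actions differ by a constant.

**Proof of Proposition 5.1.** *The Bayesian re-optimizer.* Its first action is the first entry of $\hat a^B$. By certainty equivalence, its sequential regret is at least
$$\min\big\{\|P_h(dg)\|^2:\ g\in\mathcal P_h,\ g(0)=\hat a^B(0)-a_h(\theta_0)(0)\big\}.$$
By Proposition 4.1(i), the prescribed value of $g(0)$ converges to $x=(G_k(w)G_k(0)-1)g_0(0)$. By Proposition 3.1 and the argument for (A.2), the lower limit of this minimum is at least the infimum of $\|dg\|^2$ over $g\in\mathcal M_0$ with $g(0)=x$.

Write such a $g$ as $S\varphi/f$. Since $g_0(0)=\varsigma S(0)/f(0)$,
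$$\|dg\|^2=\|\varphi\|^2\ge\varphi(0)^2=\varsigma^2\big(1-G_k(w)G_k(0)\big)^2 .$$
Here $\varsigma^2=(1-\beta)\Gamma$, and $|G_k(w)G_k(0)|<1$ because $k\ne0$.

*The plug-in re-optimizer.* With $N$ periods remaining and state $\chi$, the first oracle action at $\theta$ has the form $K_N(\theta)\chi+k_N^0(\theta)$. For fixed $N$ the coefficients are continuous near $\theta_0$. Apply Proposition 3.2 to the zero state and to a basis of states. It shows that the coefficients converge to some $(K,k^0)$ as $N\to\infty$ and $\theta\to\theta_0$. They are therefore uniformly bounded near $\theta_0$.

The slopes $K_N$ do not depend on the target. Set the target and the shocks to zero. By Bellman's principle, the oracle path from $\chi$ is generated by the feedbacks $K_h(\theta_0),K_{h-1}(\theta_0),\dots$. Letting $h\to\infty$ shows that the limit path $a^*$ is generated by $K$. Along that path, the transform of $y$ is the baseline transform plus $mg^*/m^i$. This belongs to $\mathcal H$ because $g^*\in\mathcal M_0$. Hence $w^t(\mathbf A+\mathbf BK)^t\chi\to0$ for every $\chi$, and $w(\mathbf A+\mathbf BK)$ has spectral radius below one.

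In a suitable norm, the matrices $w(\mathbf A+\mathbf BK_N(\theta))$ are then uniform contractions for $N\ge N_0$ and $\theta$ near $\theta_0$. Restore the target and the shocks. Under the strategy computed at any such $\theta$, the true state satisfies
$$\beta^t\,\mathbb E|\chi_t|^2\le C\rho^t,\qquad t\le h,$$
for some $\rho<1$. The last $N_0$ periods affect only the constant. For fixed $t$, as $h\to\infty$ and $\theta\to\theta_0$, the expected period loss converges to its value under the feedback $(K,k^0)$. By dominated convergence, the total loss has the same finite limit for $\theta=\hat\theta$ as for $\theta=\theta_0$. The sequential regret is the difference between the two, and so tends to zero in probability. ∎
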